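# The value of a DNA database for long-range familial searching in a random pedigree

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quantitative information flow; Decision theory; Familial DNA searching; Genomic privacy

## Abstract

We determine the worth of a DNA database to an analyst who earns a reward α for naming the source of an anonymous sample and pays one unit per suspect. The population follows the biparental Wright–Fisher model with recombination. Its N present members descend from unrelated founders T = O(log N) generations back. The analyst knows the pedigree, and values are averaged over pedigrees. For constant population size and T proportional to log N, the critical database size has order N/log²N. Well below it the advantage is o(α) whenever α = o(N). Well above it a single guess succeeds with probability tending to one. At the critical size, and for diverging rewards $\alpha=N^{a+o(1)}$ with 0 ≤ a < 1, the advantage per unit of reward converges to a tail probability of an explicit compound Poisson variable. The upper bound holds for an analyst who sees all identity by descent among the source and the database. It is attained by one who sees only the names of the members sharing a segment with the source. The formula extends to growing populations, where a database of size $N^c$ with c < 1 can suffice.

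## 1. Introduction

Quantitative information flow asks how much an observation Y helps someone who wants to learn a secret X. Smith [14] measures this by the probability of a correct guess. Boreale and Corradi [1] attach a reward α to the secret and a unit cost to every candidate examined. They call *advantage* the increase in optimal expected gain due to Y.

One of their applications is familial DNA searching, where advantage expresses the value of a database. Their formula is a sum over all genetic profiles, for a search confined to the families that contributed to the database. They urge caution when those families are a small part of the population.

Investigators now also search outside these families. They find distant cousins of an unknown person through shared chromosome segments, and follow genealogical records to a list of suspects. Erlich et al. [7] and Edge and Coop [5] estimate how often such cousins are found. Ellenbogen and Narayanan [6] show by simulation that combining several cousins is very effective. These studies concern the availability of relatives or the performance of a particular procedure. They leave open how large a database must be, and how many suspects must be examined, when the evidence is used optimally.

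In this paper we answer both questions asymptotically, for a randomly mating population with unrelated founders and a known pedigree of logarithmic depth. Suppose the population has constant size N, the genome has length R Morgans, and the pedigree has depth $T\sim\tau\log_4N$ with τ ≥ 1. If the database has

$$n\sim\frac{\lambda N}{2R(\log_4N)^2}$$

members and $\alpha=N^{a+o(1)}\to\infty$ with 0 ≤ a < 1, then

$$\frac{A(X;Y)}{\alpha}\longrightarrow\Pr\Big(\sum_i(1-s_i)>1-a\Big),$$

where the $s_i$ form a Poisson process on [0,1] with intensity $2\lambda s\,ds$. A vanishing fraction of the population can therefore expose almost everyone else. The limit is the same for a bare list of matching members and for complete information on identity by descent.

We first describe the model (Section 2). We then derive the limit for a general demography, together with a ranking of suspects that attains it (Section 3). The result is specialized to constant and growing populations (Section 4), and applied to genotype data and to searches that follow one relative at a time (Section 5). Limitations and related work are discussed last (Section 6). The longer proofs are in Appendix A.

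## 2. Setup

Generation t = 0, …, T has $N_t$ individuals. Generation 0 is the present, with $N_0=N$, and generation T consists of the *founders*. An individual z owns two *haplotypes*, (z,0) and (z,1), whose second coordinate is called the *side*. Each haplotype h of generation t < T independently chooses a parent π(h), uniformly among the individuals of generation t+1. The *edges* (h, π(h)) form the pedigree π, as in [3]. Individuals count among their own ancestors.

The genome Γ is a fixed disjoint union of κ half-open intervals, the chromosomes, of total length R. Each non-founder haplotype h has an independent *meiosis* $\sigma_h:\Gamma\to\{0,1\}$. Independently on each chromosome, $\sigma_h$ starts from a fair bit and switches, right-continuously, at the points of a rate-one Poisson process. These points are its *crossovers*. Locus u of h is copied from the haplotype $(\pi(h),\sigma_h(u))$, and iterating this map gives the *lineage* of h at u. We write ω = (π, σ).

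The database D is a fixed set of n individuals of generation 0. The secret X, or *target*, is uniform on generation 0 and independent of ω. The haplotypes of X and of the members of D form the *sample*.

A *route* of depth g is a pair of sequences $(h_0,\dots,h_g)$ and $(h'_0,\dots,h'_g)$, where $h_t,h'_t$ are haplotypes of generation t that are distinct for t < g and equal for t = g. The route *uses* its haplotypes with t < g. It is *followed* at u if the two sequences are the lineages of $h_0$ and $h'_0$ at u, up to generation g. A *match* is a route between sample haplotypes, together with a maximal interval on which it is followed. A *target match* joins a haplotype of X to one of D, and its side is that of the former.

We consider two extreme observations.

- The *hit list* is the set of d ∈ D such that, at some locus, a lineage of d meets a lineage of X.
- The *complete observation* $Y^*$ gives, for every locus and every two sample haplotypes, the first generation in which their lineages meet, or ∞ if they do not. Database haplotypes are labelled by owner and side, and those of X by side only.

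An observation Y is *admissible* if it is a possibly randomized function of $Y^*$, and the hit list can be recovered from it with high probability. Here and below, *with high probability* (w.h.p.) means with probability tending to one as N → ∞. Section 5.1 shows that sufficiently dense genotype data are admissible.

The analyst knows π, observes Y, chooses a set w of suspects, and gains $\alpha1_{X\in w}-|w|$. For 1 ≤ α ≤ N the best expected gain without Y is zero [1, Corollary 2]. The advantage, averaged over pedigrees, is therefore

$$A(X;Y)\triangleq\sup_w E\big[\alpha1_{X\in w}-|w|\big],$$

where w ranges over functions of (π, Y). Let $V_b$ be the supremum of Pr(X ∈ w) over such functions with |w| ≤ b. The Bayes action consists of the individuals with posterior probability at least 1/α [1, Lemma 2], so it has at most α elements. Hence, for every b,

$$\alpha V_b-b\ \le\ A(X;Y)\ \le\ \alpha V_{\lfloor\alpha\rfloor}.\tag{1}$$

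## 3. General results on the value of a database

Informally, a target match of depth g confines X to the relatives of a known person, who make up about a fraction $\min(1,4^g/N_g)$ of the population. About $4nRg/N_g$ such matches are expected. We accordingly define the *weight* of a match of depth g, and a measure on [0,1], by

$$\xi_g\triangleq\max\Big\{0,\ \log_N\frac{N_g}{4^g}\Big\},\qquad \nu_N\triangleq\sum_{g=1}^T\frac{4nRg}{N_g}\,\delta_{\xi_g}.$$

Throughout this section N → ∞, and we assume the following.

- **(H1)** $1\le N_t/N_{t+1}\le B$ for all t < T and a constant B.
- **(H2)** n → ∞, T → ∞ and T = O(log N).
- **(H3)** $\nu_N$ converges weakly to a finite measure ν.

Let $Z'_N$ and $Z''_N$ be the total weights of the target matches on the two sides, and put $Z_N=Z'_N+Z''_N$. Let Z′ and Z″ be the sums of the points of two independent Poisson processes of intensity ν/2, and put Z = Z′ + Z″. The next three propositions are proved in Appendix A.

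**Proposition 1.** *The weights of the target matches on the two sides converge in distribution to two independent Poisson processes of intensity ν/2. In particular, $(Z'_N,Z''_N)$ converges in distribution to (Z′, Z″).*

The main difficulty is to show that the weights account for all the useful evidence. The observation $Y^*$ also contains the matches inside the database and the exact endpoints of all segments. These might reveal which ancestors transmitted a segment, and so narrow the search.

**Proposition 2** (Converse)**.** *Fix θ ≥ 0 and ε > 0. If w is a function of $(\pi,Y^*)$ with $|w|\le N^{1-\theta-\varepsilon}$, then $\Pr(X\in w,\ Z_N\le\theta)\to0$.*

For the other direction, let $t^*$ be the largest t ≤ T with $4^t\le N_t/T$. Let γ(x,d) be the first generation containing a common ancestor of x and d, or ∞ if there is none. The *score* of an individual x of generation 0 is

$$S(x)\triangleq\sum_{d\text{ in the hit list},\ \gamma(x,d)\le t^*}\xi_{\gamma(x,d)}.$$

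It is computed from the pedigree and the hit list alone.

**Proposition 3** (Ranking by score)**.** *Fix θ ≥ 0 and ε > 0.*

1. *If b → ∞ and $b\ge N^{1-\theta+\varepsilon}$, then w.h.p. $Z_N\ge\theta$ implies that at most b individuals x have S(x) ≥ S(X).*
2. *W.h.p., $Z_N\ge1+\varepsilon$ and $\min(Z'_N,Z''_N)\ge\varepsilon$ together imply that X is the unique maximizer of S.*

We can now state the main result.

**Theorem 1.** *Assume (H1)–(H3) and let Y be admissible. Let a ∈ [0,1) satisfy Pr(Z = 1−a) = 0. If α, b → ∞, with $\log_N\alpha\to a$ and $\log_Nb\to a$, then*

$$\lim\frac{A(X;Y)}{\alpha}\ =\ \lim V_b\ =\ \Pr(Z>1-a).$$

*Both limits are attained by examining the individuals of highest score.*

**Proof.** For 0 ≤ θ < 1−a, Propositions 1 and 2 give $\limsup V_b\le\Pr(Z\ge\theta)$. For θ > 1−a, Propositions 1 and 3 show that X is among the b highest scores with probability at least Pr(Z > θ) − o(1). Letting θ → 1−a gives the limit of $V_b$. For the advantage, apply (1) with $b=\lceil\alpha/\ln\alpha\rceil$. □

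**Remark 1** (Sequential search)**.** Suppose suspects are tested one at a time, each test answers only yes or no, and the analyst may stop at will. The payoff is at most α, and it is positive only if X is among the first ⌊α⌋ suspects. The optimal expected gain thus obeys both bounds in (1), and has the same limit after division by α.

The same variable governs the two classical measures of information flow.

**Corollary 1.** *Under (H1)–(H3), for admissible Y,*

$$\Pr(Z>1,\ Z'>0,\ Z''>0)\le\liminf V_1\le\limsup V_1\le\Pr(Z\ge1),$$

*and $I(X;Y\mid\pi)/\log N\to E[\min(Z,1)]$.*

**Proof.** The bounds on $V_1$ follow from Propositions 1, 2 and 3(2), letting θ ↑ 1 and ε ↓ 0.

Let J be the rank of X in decreasing order of posterior probability. By Theorem 1, $\Pr(J>N^a)\to\Pr(Z\le1-a)$ for all but countably many a ∈ (0,1). Integrating over a gives $E[\log_NJ]\to1-E[\min(Z,1)]$. Finally,

$$E[\log J]\le H(X\mid Y,\pi)\le E[\log J]+\log(1+\ln N).$$

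The first inequality holds because the j-th largest probability is at most 1/j. The second is Gibbs' inequality for the distribution proportional to 1/j. □

## 4. Special cases

### 4.1. Constant population size

In this subsection $N_t=N$ for all t, and $T/\log_4N\to\tau\in(0,\infty)$.

**Corollary 2** (Critical size)**.** *Let τ ≥ 1 and $2Rn(\log_4N)^2/N\to\lambda\in(0,\infty)$. Let Y be admissible, α → ∞ and $\log_N\alpha\to a\in[0,1)$. Then A(X;Y)/α converges to*

$$F(\lambda,a)\triangleq1-e^{-\lambda}\sum_{k\ge0}\frac{(2\lambda)^k}{k!}\sum_{j=0}^k(-1)^j\binom kj\frac{(1-a)^{k+j}}{(k+j)!}.$$

**Proof.** For any τ > 0, (H1)–(H3) hold, and ν is the image of $2\lambda s\,ds$ on [0,τ] under $s\mapsto\max(0,1-s)$. For τ ≥ 1, Z is therefore a sum of a Poisson(λ) number of independent terms with density 2(1−ξ) on (0,1). It has no positive atom.

For z ≤ 1, the probability that k such terms sum to at most z is the integral of $2^k\prod_i(1-\xi_i)$ over the simplex $\sum_i\xi_i\le z$. A product of j distinct coordinates has integral $z^{k+j}/(k+j)!$ over this simplex. Expand the product and apply Theorem 1. □

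The limit does not depend on τ ≥ 1. Extending the pedigree from $\log_4N$ generations to any constant multiple of that depth adds nothing to it.

**Corollary 3** (Threshold)**.** *Let τ > 0 and 1 ≤ α ≤ N.*

1. *If $n\log^2N/N\to0$ and α = o(N), then $A(X;Y^*)=o(\alpha)$.*
2. *If $n\log^2N/N\to\infty$ and Y is admissible, then $V_1\to1$ and $A(X;Y)=\alpha-1-o(\alpha)$.*

**Proof.** In the first case X ∉ D w.h.p. By (A.1), the expected number of matches involving X is $O((n+1)T^2/N)=o(1)$. So $Y^*$ coincides w.h.p. with a function of ω, which is independent of X. Thus $V_b\le b/N+o(1)$, and (1) applies.

In the second case, restrict the hit list to a fixed part of D having the critical size with parameter λ. The lower bound of Corollary 1 tends to one as λ → ∞, so $V_1\to1$. Now use (1) with b = 1, and note that the gain never exceeds α−1. □

### 4.2. Exponential growth

**Corollary 4.** *Let $N_t=\lceil N\mu^{-t}\rceil$ with μ > 1. Let $T/\ln N\to\tau>0$, where $\xi\triangleq1-\tau\ln(4\mu)>0$. Assume*

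$$\frac{4R\mu}{\mu-1}\cdot\frac{nT}{N_T}\to\Lambda\in(0,\infty).$$

*Let Y be admissible, α → ∞ and $\log_N\alpha\to a\in[0,1)$, with (1−a)/ξ not an integer. Then*

$$A(X;Y)/\alpha\to\Pr\big(\mathrm{Poisson}(\Lambda)>(1-a)/\xi\big).$$

**Proof.** The terms $g/N_g$ grow geometrically. So the mass of $\nu_N$ tends to Λ and concentrates on depths g = (1−o(1))T. Hence $\nu=\Lambda\delta_\xi$, and Theorem 1 applies. □

Here the value is a step function of a, and the database has only $N^{1-\tau\ln\mu+o(1)}$ members. Depending on τ, the exponent can be any number strictly between ln 4/ln(4μ) and 1.

## 5. Applications

### 5.1. Genotype data

Place M biallelic markers at equal spacing along the genome. Founder alleles are independent across haplotypes and markers, with frequencies in [f, 1−f] for a fixed f > 0. There is no mutation or typing error. Let Y consist of the unphased genotypes of X and of the members of D.

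**Proposition 4.** *Under (H1)–(H3), if M/(T log N) → ∞, then Y is admissible.*

**Proof.** Given (X, ω), the law of Y depends only on which sample haplotypes share a founder haplotype at each marker. This is determined by $Y^*$.

Put $s=\lceil2f^{-4}\ln(NM)\rceil$. Report d if, at some s consecutive markers, X and d are never homozygous for opposite alleles. If d is not a hit, then given (X, ω) opposite homozygotes occur independently at each marker, with probability at least $f^4$. The probability of any false report is at most $nM(1-f^4)^s=o(1)$.

A hit is reported whenever one of its matches covers s markers. A match ends at a chromosome end or at a crossover in one of at most 2T meioses. By (M2) and (A.2) in the appendix, the expected number of target matches shorter than y is therefore O(Ty). For y of order s/M this is o(1). □

Thus any number of markers growing faster than log²N yields the full limiting value of the database.

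### 5.2. Following one relative at a time

A simple procedure prepares a list of relatives for each database member, and examines the lists of those who turn out to be hits. Its success is limited as follows.

**Proposition 5.** *In the setting of Corollary 2, let each d ∈ D have a list $w_d$ that depends only on π, with $\max_d|w_d|\le N^{a+o(1)}$. Then*

$$\limsup\Pr(X\in w_d\text{ for some hit }d)\le1-e^{-\lambda a^2}.$$

The proof is in Appendix A. The table compares this bound with the optimum.

| λ | F(λ, 0) | Bound at a = 0 | F(λ, ½) | Bound at a = ½ |
|---|---|---|---|---|
| 1 | 0.075 | 0 | 0.286 | 0.221 |
| 2 | 0.247 | 0 | 0.546 | 0.393 |
| 5 | 0.748 | 0 | 0.918 | 0.713 |
| 10 | 0.982 | 0 | 0.997 | 0.918 |

For diverging rewards of size $N^{o(1)}$, the whole limiting value of a critical database comes from combining different relatives.

## 6. Conclusion and related work

We have found the asymptotic value of a DNA database in a random pedigree, and a ranking of suspects that attains it. The model is idealized. Mating is random, founders are unrelated, the database is chosen independently of the pedigree, and the records are complete for O(log N) generations. The limits come without useful finite-N error bounds, so they are not estimates for an existing database. For bounded rewards at the critical size we have not determined the exact limit. It would also be interesting to let the analyst genotype each rejected suspect and use the result.

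The gain function and the reading of advantage as the value of a database are due to Boreale and Corradi [1]. Slooten and Meester [13] study how to select candidates from given likelihood ratios. We determine how informative the evidence is when it is generated by a whole population.

The pedigree model is Chang's [3]. Counting shared segments through crossovers goes back at least to Donnelly [4]; see [15] for a survey, and [2,12] for sharing in Wright–Fisher populations. Erlich et al. [7] and Edge and Coop [5] use counts of cousins and segments to approximate the chance of finding a relative. Proposition 1 is a rigorous counterpart of such calculations.

The idea of intersecting the relatives of several hits is *genealogical triangulation*. Ellenbogen and Narayanan [6] report that, in simulations with a database covering 1% of the population, their algorithm identifies over half of the targets up to same-sex siblings. Our score is a weighted form of this idea. Ertürk et al. [8] optimize the work of building family trees, a cost that we ignore. To our knowledge, none of these works gives a limit law for the optimal search, or a bound valid for every use of the genetic evidence. Kim et al. [9] treat the complementary problem of reconstructing an unknown pedigree.

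Our proofs use two standard devices: Palm calculus for Poisson processes [10], and a change of measure of the kind used in information-spectrum converses [11,16].

## Appendix A. Proofs

### A.1. Preliminaries

We use three facts about meioses.

**(M1)** For fixed u, the bit $\sigma_h(u)$ is fair and independent of the *increment* $\sigma_h(\cdot)\oplus\sigma_h(u)$. The probability ρ(u,v) that $\sigma_h(u)=\sigma_h(v)$ is $(1+e^{-2|u-v|})/2$ within a chromosome and 1/2 across chromosomes. Thus $\int\rho(u,v)^j\,dv=O(1/j)$, uniformly in u.

**(M2)** Let $\sigma_h^u$ be $\sigma_h$ with a crossover added at u, by flipping its values to the left of u on that chromosome. The Mecke equation [10, Theorem 4.1] gives, for measurable Φ ≥ 0,

$$E\sum_{u\text{ crossover of }\sigma_h}\Phi(u,\sigma_h)=\int_\Gamma E\,\Phi(u,\sigma_h^u)\,du.$$

**(M3)** Prescribe values for m independent meioses. The expected number of maximal subintervals of an interval I on which all of them take these values is $2^{-m}(1+m|I|)$. Indeed, such a subinterval begins at the left end of I or at a crossover, and (M2) applies.

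At a fixed locus, two lineages first meet in generation g with probability at most $1/(2N_g)$. Summing (M3) over routes gives, for two distinct haplotypes of generation 0,

$$E[\text{number of their matches of depth }g]\le\frac{\kappa+2gR}{2N_g}.\tag{A.1}$$

From now on we assume (H1)–(H3), and put $\eta=\sum_{t=1}^T1/N_t$. Since $1/N_t$ is nondecreasing, $\sum_gg/N_g\ge T\eta/2$. Therefore

$$nT\eta=O(1),\qquad n\eta\to0,\qquad T\eta\to0.\tag{A.2}$$

In particular n/N → 0. We may thus take X uniform outside D, which changes all probabilities by o(1). By (A.1), the number K of target matches has bounded mean, and w.h.p. the two haplotypes of X have no match with each other.

Fix integers r → ∞ with $(4B)^r\le\sqrt T$. For Proposition 3(1) we also require $(4B)^r\le\sqrt b$.

Call a target match *regular* if its depth exceeds √T and its left endpoint is a crossover of a used haplotype of generation at least r. The count leading to (A.1) shows that the expected number of other target matches is $O(n\eta\sqrt T)=o(1)$. Put

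$$\lambda_g=\frac{4nR(g-r)}{N_g}\,1_{\sqrt T<g\le T},\qquad\Lambda_N=\sum_g\lambda_g.$$

By (A.2), $\sum_{g=1}^T|\lambda_g-4nRg/N_g|\to0$. Hence $\Lambda_N\to\Lambda\triangleq\nu([0,1])$.

### A.2. Planting matches

Fix k ≥ 0. Implied constants may depend on k. We define an experiment, with law $\Pr_k$, that inserts k matches into the population. Draw (X, ω), and then do the following independently for i = 1, …, k.

1. Choose uniformly a side $\beta_i$, a database haplotype $c'_i$ and a locus $u_i$. Let $d_i$ be the owner of $c'_i$, and let $c_i=(X,\beta_i)$. Choose a depth $g_i$ with law $\lambda_g/\Lambda_N$.
2. Let the *roots* $h_{i,r}$ and $h'_{i,r}$ be the generation-r members of the lineages of $c_i$ and $c'_i$ at $u_i$. For $r<t<g_i$, choose independent uniform haplotypes $h_{i,t},h'_{i,t}$ of generation t. Choose a uniform *top* $h_{i,g_i}=h'_{i,g_i}$ in generation $g_i$. This gives two *chains*.
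3. Give every chain element below the top a new parent, namely the owner of the next element. Give it a new meiosis, whose value at $u_i$ is the side of the next element and whose increment is drawn afresh. Add a crossover at $u_i$, as in (M2), to a uniformly chosen one of these $2(g_i-r)$ meioses.

Let H be the set of chain elements below the tops, and Δ the event that they are all distinct. On Δ, installing the new parents and meioses gives $\pi^+$ and $\sigma^+$. Off Δ nothing is changed. We compare three configurations, which agree outside H:

$$\omega^0=(\pi,\sigma),\qquad\omega^1=(\pi^+,\sigma),\qquad\omega^2=(\pi^+,\sigma^+).$$

On Δ, the configuration $\omega^2$ contains k *planted* regular matches, which form a tuple $\mathbf m^+$.

**Lemma A1.** *Let $\mathbf m$ range over ordered k-tuples of regular target matches, no two of which use a common haplotype of generation at least r. For measurable Φ ≥ 0,*

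$$E\sum_{\mathbf m}\Phi(\mathbf m,X,\omega)=\Lambda_N^k\,E_k\big[\Phi(\mathbf m^+,X,\omega^2)\,1_\Delta\big].$$

**Proof.** Condition on X and on the parents and meioses of generations below r. Sum over the k routes and over the meioses whose crossovers start the matches. These k meioses are distinct, so (M2) applies to each of them.

From generation r on, a given route of depth g is followed at u with probability $\prod_{r<t\le g}(2N_t)^{-2}$. Conditioning on this event and adding the crossover is exactly step 3. Step 2 chooses uniformly among $2N_g\prod_{r<t<g}(2N_t)^2$ pairs of chains. The product of these two numbers is $1/(2N_g)$.

There are 4n pairs of starting haplotypes, 2(g−r) choices of meiosis, and a length R of loci. The total factor for depth g is therefore $\lambda_g$. □

Let $\mathcal E\subseteq\Delta$ be the event that both of the following hold.

- **(a)** The $d_i$ are distinct, and no ancestor of $X,d_1,\dots,d_k$ of generation at most r is reached from D ∪ {X} by two different pedigree paths.
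- **(b)** All chain elements, with each top counted once, have distinct owners.

A union bound over pairs of paths that first meet in generation t ≤ r shows that (a) fails with probability $O(1/n+4^rn\eta)=o(1)$. Above generation r, (b) fails with probability O(η).

If (a) holds, two roots can share an owner only when $c_i=c_j$ for some i ≠ j, and the first r−1 meioses on the lineage at $u_i$ have the same values at $u_j$. By (M1), this has probability O(1/r). So $\mathcal E$ holds w.h.p.

The next lemma says that planting leaves no trace in the other matches.

**Lemma A2** (Isolation)**.** *Under $\Pr_k$, w.h.p. no match in $\omega^0$, $\omega^1$ or $\omega^2$ uses an element of H, except for the planted matches in $\omega^2$. Consequently, w.h.p. the three configurations have the same matches apart from the planted ones.*

**Proof.** The second statement follows from the first, because a match depends only on the parents and meioses of the haplotypes it uses.

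Fix one of the three configurations. Let $\mathcal F$ be generated by X, the parents and meioses of generations below r, all choices in steps 1–3, and the old meioses of H. We work on $\mathcal E$, which belongs to $\mathcal F$. Among non-founder haplotypes of generation at least r, call *free* all of them in the case of $\omega^0$, and those outside H in the other two cases. Given $\mathcal F$, free haplotypes have independent uniform parents.

*Reduction to one locus.* For a pair of sample haplotypes, cut the chromosomes wherever one of their lineages changes up to generation r, and at all crossovers of the old and new meioses of H. Call the resulting intervals *cells*, and give a cell I the *mass* 1 + 2T|I|.

By (M3), given $\mathcal F$, the probability that some route from a given family is followed somewhere in I is at most the mass of I times the corresponding probability at one fixed locus of I. The expected total mass for a pair is O(T).

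Let $J_c$ be the set of loci at which the lineage of c passes through a root. By (a), $J_c$ is empty unless c is some $c_i$ or $c'_i$. In that case, $v\in J_c$ requires that, for some such i, the first r meioses on the lineage of c at $u_i$ have the same values at v. So $E[|J_c|1_{\mathcal E}]=O(1/r)$ by (M1).

Apart from the points $u_i$, the old and new crossovers of H form, given $J_c$ and the chains, a Poisson process of rate at most 4kT. For a pair containing c, the expected mass of the cells inside $J_c$ is therefore O(r + T/r) = o(T).

*Accidents.* Follow the two lineages at one locus, from generation r until they meet. An *entry* is a step from a free haplotype into H, other than the step at which they meet. A *merger* is a meeting step in which at least one lineage leaves a free haplotype. Both are called *accidents*.

Given the past, an accident on the step into generation t has probability $O(1/N_t)$, and two simultaneous entries have probability $O(1/N_t^2)$. So at least one accident occurs with probability O(η), and at least two with probability O(η²).

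A route either ends with a merger, or has both lineages in H just before they meet. Consider the routes that use H, according to the position of the lineages in generation r.

- *Neither lineage is at a root.* One must make an entry. In addition, either the other makes an entry or there is a merger. The total contribution is $O(n^2T\eta^2)=O(1/T)$.
- *Exactly one is at a root.* An accident is needed. There are O(n) such pairs, and their relevant cells have expected mass o(T). The contribution is $o(nT\eta)=o(1)$.
- *Both are at roots.* There are O(1) such pairs. Routes with an accident contribute O(Tη) = o(1).

*Routes without accidents.* It remains to treat routes through two roots with no accident. There are none in $\omega^0$. In $\omega^1$ and $\omega^2$, both lineages must stay in H until they meet. By (b), they follow the two chains of a single index i and meet in the owner of its top. By (a), they use the same 2g haplotypes as the i-th planted match, where $g=g_i$.

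In $\omega^1$, this requires m = 2(g−r) old meioses to show one of two patterns. By (M3), the probability is at most $2^{1-m}(\kappa+mR)=o(1)$.

In $\omega^2$, it requires the 2g−2 used meioses of generations below g−1 to have the values they have at $u_i$. By (M1), the increments of the 2g used meioses are independent and have their usual law, except for the added crossover.

Put $\delta=g^{-3/4}$, and consider the window of loci within distance δ of $u_i$. With probability $1-O(g\delta^2+\delta+1/g)=1-o(1)$, no used meiosis has two crossovers in the window, and the two of generation g−1 have none. Inside the window, the requirement then holds only on the planted interval.

Any other such match must thus begin outside the window, at the start of a chromosome or at a crossover of a used meiosis. At that point, at least 2g−4 other meioses with the usual increments agree with their values at $u_i$. By (M1) and (M2), the expected number of these points is at most

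$$(\kappa+2gR)\Big(\frac{1+e^{-2\delta}}2\Big)^{2g-4}.$$

This tends to zero, because g > √T and $g\delta=g^{1/4}$. □

Let $K^0$ be the number of target matches in $\omega^0$. It has the same law as K.

**Lemma A3** (Transfer)**.** *For each k, uniformly over events $\mathcal B$,*

$$\Pr\big((X,\omega)\in\mathcal B,\ K=k\big)=\frac{\Lambda_N^k}{k!}\Pr\nolimits_k\big((X,\omega^2)\in\mathcal B,\ K^0=0\big)+o(1).$$

**Proof.** Apply Lemmas A1 and A2 with one planted match. The expected number of regular matches that share a used haplotype of generation at least r with another match is o(1). Also, w.h.p. all target matches are regular. Outside an event of probability o(1), K = k therefore implies that the sum in Lemma A1 has exactly k! terms. It never has more when K = k.

Take Φ to be the indicator of $\{(X,\omega)\in\mathcal B,\ K=k\}$. By Lemma A2, w.h.p. $\omega^2$ has $K^0+k$ target matches, and the formula follows. □

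Since E[K] is bounded, an event has probability o(1) as soon as its planted version, intersected with $\{K^0=0\}$, has $\Pr_k$-probability o(1) for every fixed k. We use this reduction for Propositions 2 and 3.

### A.3. Proof of Proposition 1

Lemma A3 gives $\Pr(K=k)=\Pr(K=0)\Lambda_N^k/k!+o(1)$. Since E[K] is bounded, summing over k yields $\Pr(K=0)\to e^{-\Lambda}$.

On $\{K^0=0\}$, the target matches of $\omega^2$ are w.h.p. exactly the planted ones. Their pairs $(g_i,\beta_i)$ are independent of each other and of $K^0$, with law $\lambda_g/(2\Lambda_N)$. By Lemma A3, the depths and sides of the actual target matches are within o(1), in total variation, of a Poisson process with intensity $\lambda_g/2$ at each (g, β). Now apply (H3). □

### A.4. Proof of Proposition 2

Work under $\Pr_k$. Let $v_i$ be the first crossover to the right of $u_i$ in the new meioses of index i, or the end of the chromosome if there is none. Put

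$$W'=\big(\sigma,\ (\beta_i,c'_i,g_i,u_i,v_i)_{i\le k}\big),\qquad W=(\pi^+,W').$$

Note that W contains the old meioses σ, and not $\sigma^+$.

*W determines the observation.* We claim that on $\{K^0=0\}$ the complete observation of $\omega^2$ coincides w.h.p. with a function of W. By Lemma A2, its matches inside D are those of $\omega^1=(\pi^+,\sigma)$, which W determines. The two haplotypes of X have no mutual match, and the target matches are the planted ones.

The i-th planted match occupies $[u_i,v_i)$, unless one of its 2r meioses below generation r has a crossover first. This has probability at most $r/g_i=o(1)$, which proves the claim.

It is therefore enough to show that, for every function w of W with $|w|\le N^{1-\theta-\varepsilon}$,

$$\Pr\nolimits_k\Big(X\in w,\ \sum_i\xi_{g_i}\le\theta\Big)\to0.\tag{A.3}$$

*Change of measure.* Given W′, the target, the old pedigree and the uniform choices in step 2 are independent and keep their laws. A candidate x and a pedigree p determine, together with W′, the k pairs of roots. Let $Q_i(x,p)$ count the pairs of chains from the i-th roots that follow edges of p and first meet in generation $g_i$. Put

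$$L_i(x,p)=2N_{g_i}\,4^{-(g_i-r)}\,Q_i(x,p).$$

Fix chains that follow edges of p and satisfy Δ. They are chosen with probability

$$\prod_i\Big(2N_{g_i}\prod_{r<t<g_i}(2N_t)^2\Big)^{-1}.$$

For these chains, $\pi^+=p$ means that π agrees with p outside H. This has probability $\Pr(\pi=p)\prod_i\prod_{r<t\le g_i}N_t^2$. Multiplying, and summing over chains, gives

$$\Pr\nolimits_k(X=x,\ \pi^+=p,\ \Delta\mid W')\le\frac{\Pr(\pi=p)}{N-n}\prod_iL_i(x,p).\tag{A.4}$$

*Size of the factors.* Given $\pi^+$ and the roots, $4^{-(g_i-r)}Q_i(X,\pi^+)$ is the probability that two lineages from the i-th roots, driven by fresh fair bits, first meet in generation $g_i$. On $\mathcal E$, average this over the free parents, as in Lemma A2.

An accident by generation $g_i$ has probability $O(T/N_{g_i})$, since $N_t\ge N_{g_i}$ for $t\le g_i$. Meeting without an accident means following the planted chains, which has probability $2\cdot4^{-(g_i-r)}$. Hence, on $\mathcal E$,

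$$E_k\big[L_i(X,\pi^+)\mid\mathcal F\big]\le O(T)+4^{r+1}N_{g_i}4^{-g_i}=O\big(TN^{\xi_{g_i}}\big).$$

By Markov's inequality, w.h.p. $L_i(X,\pi^+)\le T^2N^{\xi_{g_i}}$ for all i.

Outside an event of probability o(1), the event in (A.3) thus implies Δ and $\prod_iL_i(X,\pi^+)\le T^{2k}N^\theta$. Sum (A.4) over all p and all $x\in w(p,W')$ that satisfy this inequality. The result is at most $T^{2k}N^{1-\varepsilon}/(N-n)=o(1)$. □

### A.5. Proof of Proposition 3

Work under $\Pr_k$, in the pedigree $\pi^+$, and compute scores from the list $d_1,\dots,d_k$. On $\{K^0=0\}$ this is w.h.p. the hit list, and $Z_N=\sum_i\xi_{g_i}$.

The weights $\xi_g$ are nonincreasing in g, and $\xi_g\le\log_NT=o(1)$ for $g>t^*$. Since $\gamma(X,d_i)\le g_i$,

$$\text{the term of }d_i\text{ in }S(X)\text{ is at least }\xi_{g_i}-o(1).\tag{A.5}$$

By (H1) and the choice of r, we have $r\le t^*$ for large N. Also,

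$$\sum_{t\le t^*}4^t/N_t=O(1/T).\tag{A.6}$$

*The relevant ancestors.* Let $U_0$ be the set of ancestors of X in generations below r. For i ≥ 1, let $U_i$ consist of the individuals of generation at most $t^*$ who are ancestors of $d_i$ or own an element of the i-th pair of chains. Let U be the union of these k+1 sets. Each of the sets has at most $2^{t+1}$ members in generation t.

Condition on X, σ and the random choices in steps 1–3. Expose, generation by generation, the edges leaving $U_0$ and the edges leaving ancestors of the $d_i$ below generation $t^*$. Call these edges and the planted edges *known*. All other edges remain independent and uniform.

At most $k2^t$ exposed unplanted edges enter a generation t > r. Each has probability $O(2^t/N_t)$ of landing on the owner of a chain element or on the endpoint of another such edge. By (A.6), w.h.p. none does. Together with $\mathcal E$, this makes $U_0,\dots,U_k$ disjoint.

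Every known edge ending in a generation at most $t^*$ starts in U. If it starts in $U_i$ with i ≥ 1, it also ends in $U_i$.

*Arrivals.* For x in generation 0 outside $\{X,d_1,\dots,d_k\}$, expose the ancestors of x up to generation $t^*$. An *arrival* in $U_i$ is an edge of this exploration that is not known and ends in $U_i$.

At most $2^t$ edges of the exploration enter generation t. Given the past, each unknown one lands in $U_i$ with probability at most $2^{t+1}/N_t$. So distinct arrivals in prescribed sets and generations $t_1,\dots,t_s$ occur with probability at most

$$\prod_{j=1}^s\frac{2\cdot4^{t_j}}{N_{t_j}}=2^sN^{-\sum_j\xi_{t_j}}.\tag{A.7}$$

*Part 1.* By (A.7) and (H1), the expected number of x with an arrival in $U_0$ is $O((4B)^r)=o(b)$.

Suppose x has no such arrival and the sets $U_i$ are disjoint. Then x has no ancestor in $U_0$, so a path from x can first enter $U_i$ only through an arrival. Each term $\xi_{\gamma(x,d_i)}$ of S(x) thus requires an arrival in $U_i$ in a generation at most $\gamma(x,d_i)$. Sum (A.7) over the sets of indices and the generations. The expected number of these x with S(x) ≥ z is at most

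$$(2T+1)^kN^{1-z}.\tag{A.8}$$

If $Z_N\ge\theta$, then (A.5) gives S(X) ≥ θ − ε/2 for large N. With z = θ − ε/2, the bound (A.8) is o(b). Only the k+1 individuals $X,d_1,\dots,d_k$ remain, so Markov's inequality proves part 1.

*Part 2.* Now S(X) > 1 + ε/2. By (A.8), w.h.p. no x without an arrival in $U_0$ reaches this score. By disjointness, each $d_i$ has score $\xi_0=1$.

By (A.6) and (A.7), the expected number of x with an arrival in $U_0$ and a second arrival anywhere is $O((4B)^r/T)=o(1)$. So it remains to consider an x whose only arrival ends at some $y\in U_0$.

Every ancestor of x in U is then an ancestor of y, and hence of X. Each term of S(x) is therefore at most the corresponding term of S(X).

By (a), y is an ancestor of X through one side β only. A path from y can enter $U_i$ only by a known edge leaving $U_0$. By (a), this edge must end at the owner of $h_{i,r}$, which forces $\beta_i=\beta$. The terms of S(x) with $\beta_i\ne\beta$ therefore vanish, and (A.5) gives $S(x)\le S(X)-\varepsilon+o(1)$. □

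### A.6. Proof of Proposition 5

Fix 0 < θ < 1−a. By Proposition 1, the probability that some target match has weight above θ tends to $1-e^{-\lambda(1-\theta)^2}$.

Consider the regular matches of weight at most θ whose database member d satisfies $X\in w_d$. By Lemma A1, their expected number is at most

$$\Lambda_N\Pr\nolimits_1\big(X\in w_{d_1}(\pi^+),\ \xi_{g_1}\le\theta\big),$$

which is o(1) by (A.3). All target matches are regular w.h.p. Letting θ ↑ 1−a completes the proof. □
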